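# The Price of Communication in Private Mean Estimation: Sharp Convergence to PrivUnit

Claude

*Autonomous unpublished manuscript*

## Abstract

`PrivUnit` has the smallest error among unbiased, locally private estimators of the mean of unit vectors in $\mathbb R^d$, but its messages are real vectors. We determine how much the best $b$-bit protocol with shared randomness loses against it. For every fixed privacy level and all $1\le b\le d/100$, the optimal relative excess error is of order $2^{-b}\big(1+b/\log_2(d/b)\big)^{-1/2}$. This gives the communication needed for a prescribed excess error up to an additive constant. When $d^s\ll 2^b\ll d^{s+1}$ for an integer $s$, we find the exact leading constant for all but finitely many privacy levels. The constant drops as the codebook size passes each power of $d$, and it is attained by codebooks built from BCH codes. In every dimension $d\ge3$, no finite number of bits attains the error of `PrivUnit`. We also disprove the conjecture of Isik, Chen, Özgür, Weissman and No that $k$-closest encoding is optimal for every rotationally symmetric codebook.

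## 1 Introduction

In distributed mean estimation, a server averages vectors held by many users, as in one round of federated learning. Under $\varepsilon$-local differential privacy ($\varepsilon$-LDP) alone, the problem is solved exactly: Asi, Feldman and Talwar [1] proved that `PrivUnit` [4] is optimal among unbiased protocols.

Less is known when each user may send only $b$ bits. `SQKR` [8] is optimal up to a constant factor. `FT21` [9] and `MMRC` [19] compress `PrivUnit` with a small loss, but they do not show how much of that loss is necessary.

Isik et al. [10] posed the problem of finding the *exact* optimum under both constraints. They reduced it to the design of a rotationally symmetric codebook with $M=2^b$ words. They proposed a rotated simplex, which requires $M<d$, and showed that $k$-closest encoding is optimal for it. For larger $M$ they suggested well-separated codewords and argued that the error approaches that of `PrivUnit`. This leaves open how close the best protocol comes to `PrivUnit`, whether it ever reaches it, and what should replace the simplex when $M>d$.

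### 1.1 Contributions

Let $1+\Delta$ be the ratio of the optimal $b$-bit error to the error of `PrivUnit`. Our lower bounds on $\Delta$ hold for all unbiased protocols, including sequentially interactive ones.

First, we find the order of $\Delta$ uniformly in the dimension (Theorem 3.6):
$$\Delta\asymp_\varepsilon\frac{2^{-b}}{\sqrt{1+b/\log_2(d/b)}}\qquad(1\le b\le d/100).$$
The upper bound uses an encoder that weights the codewords. For a codebook of independent uniform points, it beats $k$-closest encoding by an unbounded factor in excess error. This refutes Conjecture 5.1 of [10].

Second, we find the exact constant for codebooks of polynomial size (Theorem 3.8). If $d^s\ll M\ll d^{s+1}$, then $\Delta\sim\tau_s/M$, apart from finitely many values of $\varepsilon$. The constant $\tau_s$ is given by a dimension-free variational formula. We evaluate it in closed form for large $\varepsilon$, and asymptotically for large $s$. The boundary $M=d$ in [10] is thus the first of a sequence of transitions at $M=d,d^2,d^3,\dots$.

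Third, we treat fixed $d\ge3$ and all $b$ (Theorem 3.10). The excess error lies between multiples of $M^{-1-4/(d-2)}$ and $M^{-1-1/(d-1)}$, so it never vanishes. If $d\not\equiv2\pmod4$, the upper bound is sharp for a dense set of $\varepsilon$.

All three results rest on one observation. An encoder matches `PrivUnit` only if its messages correspond to spherical caps of one particular radius, weighted so that they cover every input equally. We show that the excess error is governed by the squared $L^2$ deviation from such a covering.

### 1.2 Related Work

The model, the use of random rotations and $k$-closest encoding come from [10], which builds on [1]. For the estimation of discrete distributions, the exactly optimal privacy-utility tradeoff is attainable with finitely many bits [16]. Theorem 3.10 shows that mean estimation behaves differently. Mulgund [15] proved that the regular simplex maximizes the expected maximum of unit-variance Gaussian scores. This identifies the best equal-norm codebook for $1$-closest encoding when $M\le d+1$, but does not treat general encoders or larger codebooks.

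Lower bounds on cap discrepancy go back to Beck [3], who averaged over the radius. We need a single radius. In fixed dimension, Bilyk, Mastrianni and Steinerberger [5] and Brandolini et al. [7] obtained sharp single-radius bounds for certain rational angles. The arithmetic condition in Theorem 3.10 comes from their work, and our positive-kernel argument follows the Cassels–Montgomery method [14].

Energy bounds for codes of size polynomial in $d$ appear in [6], and the sum of distances of dual BCH codes is studied in [2]. Kuperberg [11] used BCH codes for cubature. Our reweighting of random points is a form of control variates [18].

## 2 Problem Setting and Preliminaries

**Problem Setting.** User $i\in[n]$ holds $v_i\in\mathbb S^{d-1}$, where $d\ge3$. A *channel* is a Markov kernel $Q$ from $\mathbb S^{d-1}$ to $[M]$ with $Q(m|v)\le e^\varepsilon Q(m|v')$ for all $m,v,v'$. Here $M\ge2$ and $b=\log_2M$. User $i$ sends a message $m_i$ through a channel that may depend on shared randomness $U$ and on $m_1,\dots,m_{i-1}$. The server must output an estimate of $\frac1n\sum_iv_i$ that is unbiased for all inputs. Let $\mathrm{Err}_n^*$ be the infimum of the worst-case mean squared error over all such protocols.

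**Notation.** We fix $\varepsilon>0$ and put $\beta=e^\varepsilon-1$. Constants $c,C>0$ depend only on $\varepsilon$ unless stated otherwise. Let $\sigma$ be the uniform measure on the sphere, $\|\cdot\|$ the $L^2$ norm, and $V\sim\sigma$. For a unit vector $u$, put $X_u=\sqrt d\langle u,V\rangle$. We write $X$ for a variable with this law. Its density is $\varphi_d(x)\propto(1-x^2/d)^{(d-3)/2}$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**PrivUnit.** Let $\gamma_d\in(0,\sqrt d)$ be the unique solution of
$$\gamma_d=\beta\,\mathbb E(X-\gamma_d)_+,\qquad\text{and put}\qquad p_d=\Pr(X>\gamma_d).\tag{1}$$
Optimally tuned `PrivUnit` draws $u$ with density proportional to $1+\beta\mathbf 1\{\sqrt d\langle u,v\rangle>\gamma_d\}$ and reports $\sqrt d\,u/\gamma_d$. Its single-user error is $d/\gamma_d^2-1$. We define the *excess error* $\Delta=\Delta(d,\varepsilon,M)$ by
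$$n\,\mathrm{Err}_n^*=(d/\gamma_d^2-1)(1+\Delta).$$

As $d\to\infty$, $\gamma_d$ tends to the solution $\gamma>0$ of (1) with $X$ standard normal, and
$$\frac{\beta}{1+\beta p_d}\longrightarrow\frac{\gamma}{\varphi(\gamma)}.\tag{2}$$
The number $\gamma$ increases strictly from $0$ to $\infty$ with $\varepsilon$. We fix $\eta_0\in(0,1)$ such that, for all $d\ge3$ and $|x|\le\gamma_d+\eta_0$,
$$1-x^2/d\ge c,\qquad c\le\varphi_d(x)\le C,\qquad|\varphi_d'(x)|\le C.$$

**Spherical Harmonics.** Let $P_\ell$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$ with $P_\ell(1)=1$; see [20]. The harmonics of degree $\ell$ form a space of dimension $N_\ell=\frac{2\ell+d-2}{d-2}\binom{\ell+d-3}{\ell}$. Their Laplace eigenvalue is $d\omega_\ell^2$, where $\omega_\ell^2=\ell(\ell+d-2)/d$. The polynomials $Y_\ell(x)=\sqrt{N_\ell}P_\ell(x/\sqrt d)$ are orthonormal for the law of $X$. Put
$$a_\ell=\big(\mathbb E[Y_\ell(X)\mathbf 1\{X>\gamma_d\}]\big)^2,\qquad\alpha_\ell=\frac{\mathrm{He}_{\ell-1}(\gamma)^2}{\ell!},$$
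where $\mathrm{He}_j$ is the monic Hermite polynomial for the weight $\varphi$. For fixed $\ell$ and $d\to\infty$, we have $a_\ell\to\varphi(\gamma)^2\alpha_\ell$, and $P_\ell(\rho)\to\rho^\ell$ coefficientwise.

A *weighted codebook* is a probability measure $\mu=\sum_mw_m\delta_{u_m}$ on the sphere. Its *cap discrepancy* is the function
$$g_\mu(v)=\mu\{u:\sqrt d\langle u,v\rangle>\gamma_d\}-p_d.$$
Let $\Pi_J$ be the projection onto the harmonics of degrees $1,\dots,J$. The Funk–Hecke formula gives
$$D_J(\mu):=\|\Pi_Jg_\mu\|^2=\sum_{\ell=1}^Ja_\ell S_\ell,\qquad S_\ell:=\iint P_\ell(\langle u,u'\rangle)\,d\mu\,d\mu\in[0,1].$$

## 3 Main Results

### 3.1 Reduction to a Single Channel

For a channel $Q$ with input $V$ and output $m$, let $\mathcal G(Q)=d\,\mathbb E\big|\mathbb E[V|m]\big|^2$. The first lemma is a quantitative form of the canonical reductions of [1, 10].

**Lemma 3.1.** *We have $n\,\mathrm{Err}_n^*=\inf_Qd/\mathcal G(Q)-1$. Hence $\Delta=\inf_Q\Delta(Q)$, where*
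$$\Delta(Q)=\frac d{d-\gamma_d^2}\cdot\frac{\gamma_d^2-\mathcal G(Q)}{\mathcal G(Q)}.$$

The proof is in Appendix A. Next, write $Q(m|v)=q_m(1+\beta f_m(v))$ with $q_m=\inf_vQ(m|v)$, and sum over $m$. This shows that channels are exactly the kernels
$$Q(m|v)=\frac{w_m(1+\beta f_m(v))}{1+\beta p},\qquad0\le f_m\le1,\qquad\sum_mw_mf_m\equiv p,\tag{3}$$
where $w$ is a probability vector and $p$ is a constant.

Attach a unit vector $u_m$ to each message, and put $X_m=X_{u_m}$ and $\mu=\sum_mw_m\delta_{u_m}$. The *loss* $\mathcal L$ measures how far the functions $f_m$ are from the caps of `PrivUnit`:
$$e_m=\mathbb E\big[(X_m-\gamma_d)\big(\mathbf 1\{X_m>\gamma_d\}-f_m(V)\big)\big],\qquad\mathcal L=\sum_mw_me_m.$$
The integrand is nonnegative. We call the $u_m$ *posterior directions* if each $\mathbb E[V|m]$ is a nonnegative multiple of $u_m$.

**Lemma 3.2.** *Let $\pi_m=\Pr(m)$ and $x_m=\mathbb E[X_m|m]$. Then*
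$$\pi_m(\gamma_d-x_m)=\frac{\beta\,w_me_m}{1+\beta p},\qquad\gamma_d^2-\mathcal G(Q)\le\frac{2\gamma_d\beta}{1+\beta p}\,\mathcal L.\tag{4}$$
*For posterior directions,*
$$\gamma_d^2\,\Delta(Q)\ge\frac\beta{1+\beta p}\sum_mw_me_m(\gamma_d+x_m)\ge c\mathcal L.\tag{5}$$

The proof is in Appendix B.

### 3.2 Excess Error and Cap Discrepancy

By (3), the weighted sum of the $f_m$ is constant. The weighted sum of the cap indicators is $p_d+g_\mu$. The next lemma bounds from below the cost of removing this fluctuation.

**Lemma 3.3.** *(a) For every channel (3), all unit vectors $u_m$ and all $J\ge1$,*
$$(p-p_d)^2+D_J(\mu)\le C\mathcal L\big(1+\omega_J(d^{-1/2}+\mathcal L^{1/4})\big).$$
*(b) Fix $J$ and use posterior directions. If $d\to\infty$ and $\Delta(Q)\to0$, then*
$$D_J(\mu)\le\big(\varphi(\gamma)^2+o(1)\big)\Delta(Q).$$

The proof, in Appendix C, tests the constraint in (3) against a polynomial. It uses the fact that a good codebook is nearly isotropic, so the polynomial varies little in the direction of a typical codeword.

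For achievability we use *weighted closest encoding*. Given $\mu$ and $v$, sort the codewords by decreasing $\langle u_m,v\rangle$. Set $f_m(v)=1$ along this order until the accumulated weight reaches $p_d$, using a fractional value for the last codeword. Set $f_m(v)=0$ for the rest, and encode by (3). With equal weights this is the $k$-closest encoding of [10] with $k=p_dM$. Let $\mathcal L(\mu)$ be its loss.

**Lemma 3.4.** *(a) If $\mu$ has at most $M$ atoms, then $\Delta\le C\mathcal L(\mu)$. If also $d\to\infty$ and $\mathcal L(\mu)\to0$, then $\Delta\le(2/\varphi(\gamma)+o(1))\mathcal L(\mu)$.*

*(b) Let $\nu$ be a random weighted codebook with $\mathbb E\nu=\sigma$ and $\operatorname{Var}\nu(B)\le\upsilon\,\sigma(B)$ for all Borel sets $B$. Let $\mu$ be the average of $K\ge K_0(\varepsilon)$ independent copies of $\nu$. Then*
$$\mathbb E\mathcal L(\mu)\le\frac{\mathbb E\|g_\nu\|^2}{2K\varphi_d(\gamma_d)}+C\upsilon K^{-7/6}.$$

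The proof is in Appendix D. We also need the spectrum of a cap, uniformly in the dimension. It is computed in Appendix E.

**Lemma 3.5.** *Let $y_d=\sqrt d\arcsin(\gamma_d/\sqrt d)$. Uniformly in $d\ge3$ and $\ell\ge1$,*
$$a_\ell=\varphi_d(\gamma_d)\sqrt{1-\gamma_d^2/d}\;\frac{2\ell+d-2}{2\pi d\,\omega_\ell^3}\Big(1-(-1)^\ell\cos(2\omega_\ell y_d)+O(1/\omega_\ell)\Big).$$
*In particular, $\sum_{\ell>J}a_\ell\le C/\sqrt J$. For fixed $d$, the $Y_\ell$ are uniformly bounded on $|x|\le\gamma_d+\eta_0$.*

### 3.3 The Optimal Tradeoff

**Theorem 3.6.** *For $1\le b\le d/100$, put $t=1+b/\log_2(d/b)$. Then*
$$\frac{c}{2^b\sqrt t}\le\Delta\le\frac{C}{2^b\sqrt t}.$$

A codebook with $M$ words can cancel harmonics up to a degree of order $t$. Beyond a constant multiple of that degree, there is a range of even $\ell$ on which $S_\ell\ge1/(2M)$ for every codebook. The cap has spectral mass of order $t^{-1/2}$ on that range. Appendix F proves the theorem and the following consequences.

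**Corollary 3.7.** *(a) Let $B=\log_2(1/\delta)\in[1,d/200]$. The least number of bits for which $\Delta\le\delta$ is*
$$B-\tfrac12\log_2\Big(1+\frac B{\log_2(d/B)}\Big)+O_\varepsilon(1).$$
*(b) Let $b\le d/100$. Let the codebook consist of $M$ independent uniform points on a sphere whose radius is chosen to make the estimate unbiased. Every $k$-closest encoding has excess error at least $c/M$, even if $k$ depends on the realized codebook. For large $t$, weighted closest encoding has excess error at most $C/(M\sqrt t)$. Hence Conjecture 5.1 of [10] fails for every $\varepsilon>0$.*

### 3.4 Exact Constants Beyond the Simplex

For an integer $s\ge0$, define
$$\tau_s=\inf\;r\sum_{i,i'=1}^rw_iw_{i'}\sum_{j>2s}\alpha_j\langle y_i,y_{i'}\rangle^j.\tag{6}$$
The infimum is over $r\ge1$, probability vectors $w$, and unit vectors $y_1,\dots,y_r\in\mathbb R^r$. It depends only on $s$ and $\varepsilon$.

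**Theorem 3.8.** *Fix $s\ge0$. Suppose that $\mathrm{He}_j(\gamma)\ne0$ for $j\le2s+1$, which excludes finitely many $\varepsilon$. If $d\to\infty$, $M/d^s\to\infty$ and $M/d^{s+1}\to0$, then*
$$\mathrm{Err}_n^*=\frac1n\Big(\frac d{\gamma_d^2}-1\Big)\Big(1+\frac{\tau_s+o(1)}M\Big).$$

The optimal codebook starts from a dual BCH code with $O(d^s)$ words, whose coordinates are $2s$-wise independent. We turn each word into a Gaussian matrix and use that matrix to embed a copy of $(y_i)$ in the sphere. The proof is in Appendix G.

**Proposition 3.9.** *The constants (6) have the following properties.*

*(a) $\tau_s-\tau_{s+1}\ge\alpha_{2s+2}$, which is positive under the hypothesis of Theorem 3.8.*

*(b) For every $\varepsilon$,*
$$\tau_s\le\sum_{j\ge2s+2}\alpha_j=\frac{\Phi(\gamma)(1-\Phi(\gamma))}{\varphi(\gamma)^2}-\sum_{j=1}^{2s+1}\frac{\mathrm{He}_{j-1}(\gamma)^2}{j!}.$$
*Equality holds for all sufficiently large $\varepsilon$, depending on $s$.*

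*(c) For every $\varepsilon$, $\tau_s\sim e^{\gamma^2/2}/\sqrt{\pi s}$ as $s\to\infty$.*

The proof is in Appendix H.

### 3.5 Convergence to PrivUnit in Fixed Dimension

Let $\theta=\arccos(\gamma_d/\sqrt d)$ be the angular radius of the cap used by `PrivUnit`. By (1), the map $\varepsilon\mapsto\theta$ is a homeomorphism from $(0,\infty)$ onto $(0,\pi/2)$.

**Theorem 3.10.** *For every $d\ge3$ and $\varepsilon>0$ there are $c,C>0$, depending on both, such that for all $M\ge2$,*
$$cM^{-1-4/(d-2)}\le\Delta\le CM^{-1-1/(d-1)}.$$
*If $d\not\equiv2\pmod4$ and $\theta/\pi$ is rational with odd denominator, then $\Delta\asymp M^{-1-1/(d-1)}$.*

For example, $d=3$ and $\varepsilon=\ln9$ give $\theta=\pi/3$ and $\Delta\asymp M^{-3/2}$. The proof is in Appendix I.

## 4 Discussion & Conclusion

We have shown that finite communication always costs accuracy in private mean estimation, and we have determined that cost in high dimension for budgets up to a fixed fraction of $d$. Each extra bit roughly halves the excess error. By contrast, without privacy it takes order $d$ extra bits to halve the quantization error at high resolution.

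**Limitations.** The privacy level is fixed throughout, and Theorem 3.6 does not track how its constants depend on $\varepsilon$. Theorem 3.8 is asymptotic, so it does not decide whether the simplex is exactly optimal for a given finite $M$. Our constructions use unrestricted shared randomness.

**Future Work.** The exact constant remains to be found in the windows $M\asymp d^s$ and for superpolynomial $M$. We also do not determine the fixed-dimensional rate outside the arithmetic condition of Theorem 3.10. There, $\ell^2a_\ell$ can be arbitrarily small for infinitely many $\ell$.

## A Proof of Lemma 3.1

Let $\mathcal G^*=\sup_Q\mathcal G(Q)$. Draw the inputs $V_i$ independently from $\sigma$. Put $S=\sum_iV_i$, and let $\hat S$ be $n$ times the estimate. Unbiasedness gives $\mathbb E\langle\hat S,S\rangle=n$ and $\mathbb E|\hat S-S|^2=\mathbb E|\hat S|^2-n$.

Given $U,m_1,\dots,m_i$, the later messages are independent of $V_i$. Therefore
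$$\mathbb E[S\mid U,m_1,\dots,m_n]=\sum_i\mathbb E[V_i\mid U,m_1,\dots,m_i].$$
The summands are martingale differences, each with second moment at most $\mathcal G^*/d$. Cauchy–Schwarz gives $n^2\le\mathbb E|\hat S|^2\cdot n\mathcal G^*/d$, which is the lower bound.

Conversely, fix $Q$ and put $z_m=\mathbb E[V|m]$. Each user shares an independent Haar orthogonal matrix $A$ with the server and sends $m\sim Q(\cdot|A^\top v)$. The server averages the vectors $\hat v=(d/\mathcal G(Q))Az_m$. The law of $\hat v$ is invariant under orthogonal maps fixing $v$, and $\mathbb E\langle\hat v,v\rangle=1$. So $\hat v$ is unbiased. Finally, $\mathbb E|\hat v|^2=d/\mathcal G(Q)$. ∎

## B Proof of Lemma 3.2

By (3) and $\mathbb EX_m=0$,
$$\pi_m(\gamma_d-x_m)=\frac{w_m}{1+\beta p}\big(\gamma_d-\beta\,\mathbb E[(X_m-\gamma_d)f_m]\big).$$
Substituting (1) gives the identity in (4). In particular, $x_m\le\gamma_d$.

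We have $\mathcal G(Q)\ge\sum_m\pi_mx_m^2$ and $\gamma_d^2-x_m^2\le2\gamma_d(\gamma_d-x_m)$. This gives the inequality in (4).

For posterior directions, $x_m\ge0$ and $\mathcal G(Q)=\sum_m\pi_mx_m^2\le\gamma_d^2$. Thus
$$\gamma_d^2\Delta(Q)\ge\gamma_d^2-\mathcal G(Q)=\sum_m\pi_m(\gamma_d-x_m)(\gamma_d+x_m),$$
which is (5). ∎

## C Proof of Lemma 3.3

**A dual bound.** Put $R(y,h)=(|h|-|y|)_+\mathbf 1\{yh>0\}$. For $y\ne0$, $f\in[0,1]$ and real $h$, checking the two signs of $y$ gives
$$y(\mathbf 1\{y>0\}-f)\ge h(\mathbf 1\{y>0\}-f)-R(y,h).\tag{7}$$
Let $h$ be a polynomial of degree at most $J$ on the sphere. Summing (7) over the messages and using (3),
$$\mathcal L\ge\mathbb E[h\,(g_\mu+p_d-p)]-\mathcal R,\qquad\mathcal R:=\sum_mw_m\mathbb ER(X_m-\gamma_d,h).\tag{8}$$

**Bounding $\mathcal R$.** Let $\kappa\le1$ be the operator norm of $\sum_mw_mu_mu_m^\top$. Let $I\subset(-\sqrt d,\sqrt d)$ be a compact interval containing $[\gamma_d-\eta,\gamma_d+\eta]$. Put
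$$\bar\varphi=\max_{|x-\gamma_d|\le\eta}\varphi_d(x),\qquad B_I=\max_{x\in I}\frac1{\varphi_d(x)(1-x^2/d)^2}.$$
We claim that
$$\mathcal R\le\mathbb E(|h|-\eta)_++\frac{\bar\varphi}2\Big(\Pr(X\in I)^{-1/2}+\omega_J\sqrt{B_I|I|\kappa}\Big)^2\|h\|^2.\tag{9}$$
The first term accounts for the region $|X_m-\gamma_d|>\eta$.

For the remaining region, fix $m$ and write $V=xu_m/\sqrt d+\sqrt{1-x^2/d}\,\xi$. Here $x=X_m$, and $\xi$ is an independent uniform unit vector orthogonal to $u_m$. With $\nabla$ the spherical gradient,
$$\partial_xh=\frac{\langle\nabla h,u_m\rangle}{\sqrt d\,(1-x^2/d)}.$$
Fix $\xi$ and put $\Omega=\int_I|\partial_xh|\,dx$. Then
$$\Omega^2\le\frac{B_I|I|}d\,\mathbb E[\langle\nabla h,u_m\rangle^2\mid\xi],\qquad\min_Ih^2\le\frac{\mathbb E[h^2\mid\xi]}{\Pr(X\in I)}.$$
Integrating $R$ on each side of $\gamma_d$ gives
$$\int_{|x-\gamma_d|\le\eta}R(x-\gamma_d,h)\varphi_d(x)\,dx\le\frac{\bar\varphi}2\Big[(\max_Ih)_+^2+(\min_Ih)_-^2\Big]\le\frac{\bar\varphi}2\big(\min_I|h|+\Omega\big)^2.$$
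Average over $\xi$ and $m$, and apply Minkowski's inequality. Then (9) follows from $\sum_mw_m\langle\nabla h,u_m\rangle^2\le\kappa|\nabla h|^2$ and $\mathbb E|\nabla h|^2\le d\omega_J^2\|h\|^2$.

**Part (a).** Put $\Lambda=1+\sqrt\kappa\,\omega_J$, $\eta=\eta_0/\Lambda$ and $I=[\gamma_d-\eta,\gamma_d+\eta]$. Since $(|h|-\eta)_+\le h^2/(4\eta)$, inequality (9) gives $\mathcal R\le C\Lambda\|h\|^2$. Taking $h=(\Pi_Jg_\mu+p_d-p)/(2C\Lambda)$ in (8) yields
$$(p-p_d)^2+D_J(\mu)\le4C(1+\sqrt\kappa\,\omega_J)\mathcal L.\tag{10}$$
The coefficient $a_2$ is positive for each $d$, because $\gamma_d>0$, and it has a positive limit. Hence (10) with $J=2$ gives $S_2\le C\mathcal L$. The squared Frobenius norm of $\sum_mw_mu_mu_m^\top-\mathrm{Id}/d$ equals $(1-1/d)S_2$. So $\kappa\le1/d+C\sqrt{\mathcal L}$, and substituting this in (10) proves (a).

**Part (b).** Write $\delta=\Delta(Q)$ and take $h=\Pi_Jg_\mu/\varphi(\gamma)$. By (5) and part (a), we have $\|h\|^2=O(\delta)$, $\kappa\to0$ and $p-p_d\to0$.

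For a polynomial $F$ of degree $\ell$ and a standard Gaussian vector $Z$, hypercontractivity gives $\mathbb EF(Z)^4\le9^\ell(\mathbb EF(Z)^2)^2$ [17]. For homogeneous $F$, the same inequality holds on the sphere, since $\mathbb E|Z|^{4\ell}\ge(\mathbb E|Z|^{2\ell})^2$. Thus $\mathbb Eh^4=O(\delta^2)$. For fixed small $\eta$, it follows that $\mathbb E(|h|-\eta)_+\le\mathbb Eh^4/\eta^3=o(\delta)$.

Call $m$ good if $x_m\ge\gamma_d-\eta$. Since $\pi_m\ge w_m/(1+\beta p)$, identity (4) shows that every other message has $e_m\ge\eta/\beta$. Those messages therefore have total weight $O(\delta)$. Sum (7) over the good messages only. This changes the linear term in (8) by $O(\delta\|h\|)=o(\delta)$. Applying (9) with $I=[-T,T]$, for a fixed large $T$, gives
$$\sum_{m\text{ good}}w_me_m\ge\Big(\frac1{\varphi(\gamma)}-\frac{\bar\varphi}{2\varphi(\gamma)^2\Pr(|X|\le T)}\Big)D_J(\mu)-o(\delta).$$
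By (5), $\gamma_d^2\delta$ is at least $\beta(2\gamma_d-\eta)/(1+\beta p)$ times the left side. Let $d\to\infty$ using (2), and then let $\eta\to0$ and $T\to\infty$. We obtain $\limsup D_J(\mu)/\delta\le\varphi(\gamma)^2$. ∎

## D Proof of Lemma 3.4

**Part (a).** Randomized response on two hemispheres shows that $\sup_Q\mathcal G(Q)\ge c$. Both claims now follow from Lemma 3.1, the inequality in (4), and (2).

**Part (b).** Fix $v$. Put
$$G(x)=\mu\{u:\sqrt d\langle u,v\rangle>x\}-\Pr(X>x),\qquad y(x)=|\Pr(X>x)-p_d|.$$
For $x>\gamma_d$, the unselected weight above level $x$ is $(G(x)-y(x))_+$. For $x<\gamma_d$, the selected weight at or below level $x$ is $(-G(x)-y(x))_+$. So $\mathcal L(\mu)$ is the average over $v$ of
$$\int_{\gamma_d}^\infty(G-y)_+\,dx+\int_{-\infty}^{\gamma_d}(-G-y)_+\,dx.\tag{11}$$
We bound the first integral; the second is treated in the same way. Let $\eta=K^{-1/6}$.

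For $0<x-\gamma_d\le K^{-1/3}$, we have $y(x)\ge(1-C\eta)\varphi_d(\gamma_d)(x-\gamma_d)$ and
$$(G(x)-y)_+\le\big(G(\gamma_d)-(1-\eta)y\big)_++\frac{(G(x)-G(\gamma_d))^2}{4\eta y}.$$
The first term integrates to at most $(1+C\eta)G(\gamma_d)_+^2/(2\varphi_d(\gamma_d))$. By the variance hypothesis, the second has expectation at most $\upsilon/(4\eta K)$. It therefore contributes at most $\upsilon K^{-7/6}$.

For $x-\gamma_d>K^{-1/3}$, use $(G-y)_+\le G^4/y^3$ and $y(x)\ge c\min(x-\gamma_d,1)$. The variable $G(x)$ is an average of $K$ independent centered variables bounded by $1$. Hence $\mathbb EG(x)^4\le4\upsilon\Pr(X>x)/K^2$, and this range contributes at most $C\upsilon K^{-4/3}$.

Add the two integrals in (11) and average over $v$. The claim follows from $G(\gamma_d)=g_\mu(v)$ and $\mathbb E\|g_\mu\|^2=\mathbb E\|g_\nu\|^2/K\le\upsilon/K$. ∎

## E Proof of Lemma 3.5

Substitute $x=\sqrt d\sin(y/\sqrt d)$. The density of $y$ is $W(y)=\varphi_d(0)\cos^{d-2}(y/\sqrt d)$. As a function of $y$, $Y=Y_\ell$ satisfies $(WY')'=-\omega^2WY$, where $\omega=\omega_\ell$. Integrating this equation gives
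$$a_\ell=W(y_d)^2Y'(y_d)^2/\omega^4.$$

The function $\psi=\sqrt W\,Y$ satisfies $\psi''+\omega^2\psi=q\psi$, with $q=(\sqrt W)''/\sqrt W$. Both $q$ and $W'/W$ are bounded, uniformly in $d$, on the range $|x|\le\gamma_d+\eta_0$. Put $A_\ell^2=\psi(0)^2+\psi'(0)^2/\omega^2$. By variation of constants and Gronwall's inequality, $(\psi,\psi'/\omega)$ differs by $O(A_\ell/\omega)$ on this range from the solution with $q=0$ and the same initial data. Since $\psi$ has the parity of $\ell$,
$$a_\ell=\frac{W(y_d)A_\ell^2}{2\omega^2}\big(1-(-1)^\ell\cos(2\omega y_d)+O(1/\omega)\big).$$

It remains to compute $A_\ell$. For $\ell=2k$, we have $|P_\ell(0)|=(\tfrac12)_k/(\tfrac{d-1}2)_k$, in terms of rising factorials. Also $\varphi_d(0)=\Gamma(\tfrac d2)/(\sqrt{\pi d}\,\Gamma(\tfrac{d-1}2))$. Thus
$$A_\ell^2=\frac{2\ell+d-2}{2\pi\sqrt d}\cdot\frac{\Gamma(k+\frac12)\,\Gamma(k+\frac{d-2}2)}{\Gamma(k+1)\,\Gamma(k+\frac{d-1}2)}=\big(1+O(1/\ell)\big)\frac{2\ell+d-2}{\pi d\,\omega}.$$
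For odd $\ell$, the identity $P_\ell'(0)=\ell P_{\ell-1}(0)$ gives
$$\frac{A_\ell^2}{A_{\ell-1}^2}=\frac{(2\ell+d-2)(\ell+d-3)}{(2\ell+d-4)(\ell+d-2)}=1+O(1/\ell).$$
Since $\omega\le\ell$ and $W(y_d)=\varphi_d(\gamma_d)\sqrt{1-\gamma_d^2/d}$, the formula follows.

The formula implies $a_\ell\le C/(\ell\omega_\ell)\le C\ell^{-3/2}$, which gives the tail bound. For fixed $d$, the numbers $A_\ell$ are bounded, which gives the last claim. ∎

## F Proofs of Theorem 3.6 and Corollary 3.7

Put $L=\log_2(d/b)\ge\log_2100$.

**Lower bound.** Let $J=\max(J_0,\lceil8b/L\rceil)\le Ct$, where $J_0=J_0(\varepsilon)$ is large. For large $d$ we have $2J\le d/20$. The remaining pairs $(d,M)$ are finite in number, and Theorem 3.10 covers them.

The zeros of $P_\ell$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal. Its off-diagonal entries have squares
$$\frac{i(i+d-3)}{(2i+d-2)(2i+d-4)}\le\frac id,\qquad1\le i<\ell.$$
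So the zeros $\pm z_i$ satisfy $z_i^2\le4\ell/d$. For even $\ell\le d/20$, write
$$P_\ell(\rho)=\prod_{i=1}^{\ell/2}\frac{\rho^2-z_i^2}{1-z_i^2}.$$
This is nonnegative if $\rho^2\ge4\ell/d$. Otherwise its absolute value is at most $(5\ell/d)^{\ell/2}$.

The function $\frac\ell2\log_2\frac d{5\ell}$ increases on $(0,d/20]$. At $\ell=8b/L$ it equals $\frac{4b}L(L+\log_2\frac L{40})\ge2b\ge b+1$. Hence $P_\ell\ge-1/(2M)$ for even $\ell\in[J,2J]$. For these $\ell$, every weighted codebook with at most $M$ atoms satisfies
$$S_\ell\ge\sum_mw_m^2-\frac1{2M}\ge\frac1{2M}.$$

On this range, the prefactor in Lemma 3.5 is of order $J^{-3/2}$, and the phases $2\omega_\ell y_d$ increase in steps of order $J^{-1/2}$. For large $J_0$, a fixed fraction of the even $\ell$ therefore have $\cos(2\omega_\ell y_d)\le0$. It follows that $D_{2J}(\mu)\ge c/(M\sqrt J)$.

Take any channel with its posterior directions. If $\mathcal L>1/M$, then (5) finishes the proof. Otherwise $\omega_{2J}(d^{-1/2}+\mathcal L^{1/4})\le C$, because $\omega_{2J}^2\le4J\le\min(d,Cb)$. Lemma 3.3(a) and (5) now give $\Delta(Q)\ge c/(M\sqrt t)$.

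**Upper bound.** Lemma 3.4, with $\nu$ a single uniform point and $K=M$, gives $\Delta\le C/M$ for all $d$ and $M$. This suffices unless $J:=\lfloor b/(100L)\rfloor\ge1$, which we now assume. Then $J\asymp t$ and $b\ge600$.

Let $\chi_1,\dots,\chi_D$ be an orthonormal basis of the harmonics of degrees $1,\dots,J$. Then $\sum_k\chi_k^2\equiv D$, and
$$J\le D\le\binom{d+J}J\le(2ed/J)^J\le2^{0.03b}.$$
In particular, $m_0=\lfloor\sqrt M\rfloor$ satisfies $m_0\ge D^4$.

Let $\nu_0$ and $\nu_1$ be independent empirical measures of $m_0$ uniform points each. Put $H=\sum_k\nu_0(\chi_k)\chi_k$, and define
$$\nu=\frac{(1-H)\,\nu_0}{1-\|H\|^2}\quad\text{if }\|H\|\le1/D,\qquad\nu=\nu_1\quad\text{otherwise}.$$
In the first case $|H|\le D^{-1/2}<1$ and $\nu_0(H)=\|H\|^2\le1/2$, so $\nu$ is a probability measure. Its law is rotation invariant, so $\mathbb E\nu=\sigma$. Since $\mathbb E\|H\|^2=D/m_0$, the second case has probability at most $D^3/m_0\le1/D$.

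Let $\psi$ have mean zero. Since $\sigma(H\psi)=\nu_0(\Pi_J\psi)$, in the first case we have
$$(1-\|H\|^2)\,\nu(\psi)=\nu_0(\psi-\Pi_J\psi)-\sum_k\nu_0(\chi_k)\,(\nu_0-\sigma)(\chi_k\psi).$$
The square of the last sum is at most $D^{-2}\sum_k\big((\nu_0-\sigma)(\chi_k\psi)\big)^2$, which has expectation at most $\|\psi\|^2/(Dm_0)$. Combining the two cases,
$$\operatorname{Var}\nu(\psi)\le\frac C{m_0}\Big(\|\psi-\Pi_J\psi\|^2+\frac{\|\psi\|^2}D\Big).$$
Thus Lemma 3.4(b) applies with $\upsilon=C/m_0$, and Lemma 3.5 gives $\mathbb E\|g_\nu\|^2\le C/(m_0\sqrt J)$. Take $K=\lfloor M/(2m_0)\rfloor$, which we may assume exceeds $K_0$. Since $K^{-1/6}\le C/\sqrt J$, we obtain
$$\mathbb E\mathcal L(\mu)\le\frac C{M\sqrt t}.\tag{12}$$
Lemma 3.4(a) completes the proof of the theorem. ∎

**Corollary 3.7(a).** The excess error is nonincreasing in $M$, and $t$ varies by a bounded factor over $b\in[B/4,2B]$. For large $B$, the claim follows by inverting Theorem 3.6 on that interval. For bounded $B$, use $\Delta\le C/M$. ∎

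**Corollary 3.7(b).** Let $\bar x$ be the expectation of $\sum_m\pi_mx_m$ over the codebook. An unbiased scheme with codewords $ru_m$ must have $r=\sqrt d/\bar x$, and its error is $d/\bar x^2-1$. By (4), $\gamma_d-\bar x\asymp\mathbb E\mathcal L$.

Every $k$-closest encoding has the form (3) with $w_m=1/M$. Lemma 3.3(a) gives $\mathbb E\mathcal L\ge c\,a_1\mathbb ES_1\ge c/M$.

The construction leading to (12) only assigns weights, some of them zero, to at most $M$ independent uniform points. The weights are rotation-invariant functions of the points, so the resulting scheme is unbiased after scaling. Its excess error is at most $C/(M\sqrt t)$. ∎

## G Proof of Theorem 3.8

Constants in this appendix may also depend on $s$.

**Lower bound.** It suffices to consider channels with $\Delta(Q)=O(1/M)$. Use posterior directions, and put $I_j=\iint\langle u,u'\rangle^j\,d\mu\,d\mu\ge0$. Since $\alpha_1,\dots,\alpha_{2s+2}>0$, Lemma 3.3(a) gives $S_\ell=O(1/M)$ for $1\le\ell\le2s+2$.

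Expand $\rho^j=\sum_{\ell\le j}c_{j\ell}P_\ell(\rho)$, so that
$$I_j=c_{j0}+\sum_{\ell=1}^jc_{j\ell}S_\ell.\tag{13}$$
For fixed $j$, we have $c_{j\ell}\to\mathbf 1\{j=\ell\}$. The constant term $c_{j0}=d^{-j/2}\mathbb EX^j$ vanishes for odd $j$. Hence, for $j>2s$, it is $O(d^{-s-1})=o(1/M)$.

By (13), $I_{2s+2}=O(1/M)$. Also $I_j\le I_{2s+2}$ for all $j\ge2s+2$. Induction in (13) now gives $S_j=O(1/M)$ for every fixed $j$, and then $S_j=I_j+o(1/M)$ for every fixed $j>2s$. By Lemma 3.3(b), for fixed $J\ge2s+2$,
$$M\Delta(Q)\ge M\sum_{2s<j\le J}\alpha_jI_j-o(1)\ge\tau_s-MI_{2s+2}\sum_{j>J}\alpha_j-o(1).$$
Let $d\to\infty$ and then $J\to\infty$.

**Upper bound: the code.** Fix a configuration $(w_i,y_i)_{i\le r}$ as in (6), and an integer $R$. Let $N'=Rrd$, and let $N=2^k-1$ be the least number of this form with $N\ge3N'$. For $\mathbf a\in\mathbb F_{2^k}^s$, define the dual BCH word
$$c_{\mathbf a}(x)=(-1)^{\operatorname{Tr}(\mathbf a_1x+\mathbf a_2x^3+\dots+\mathbf a_sx^{2s-1})},\qquad x\in\mathbb F_{2^k}^*.$$
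There are $m_0=2^{ks}=O_{R,r}(d^s)$ words. We use two facts from [13].

- By the BCH bound, any $2s$ coordinates of a uniformly random word are independent uniform signs.
- By the Carlitz–Uchiyama bound, $|\sum_xc_{\mathbf a}(x)|\le(2s-2)2^{k/2}+1$ for $\mathbf a\ne0$.

Choose $N'$ distinct positions $x_1,\dots,x_{N'}$ uniformly at random, and put $\theta_j(\mathbf a)=\mathbb E\prod_{i\le j}c_{\mathbf a}(x_i)$. Multiplying this product by an independent uniform coordinate of $c_{\mathbf a}$ gives
$$N\theta_1\theta_j=(N-j)\theta_{j+1}+j\theta_{j-1}.$$
For $\mathbf a\ne0$ we have $\theta_1=O(N^{-1/2})$, so $\theta_j=O(N^{-j/2})$ for $j\le2s+2$. Once $|\theta_1|\le1/3$, the recurrence also gives $|\theta_{j+1}|\le\max(|\theta_j|,|\theta_{j-1}|)$ for all $j\le N/3$. Hence $\theta_j=O(N^{-s-1/2})$ uniformly for $2s<j\le N'$. It follows that
$$\frac1{m_0}\sum_{\mathbf a}\theta_j(\mathbf a)=\begin{cases}0,&1\le j\le2s,\\(1+o(1))/m_0,&2s<j\le N',\end{cases}\tag{14}$$
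uniformly in $j$.

Let $\zeta\in\{\pm1\}^{N'}$ be uniform, and put $\zeta^{\mathbf a}_i=\zeta_ic_{\mathbf a}(x_i)$. For each set $S$, the average of $\prod_{i\in S}c_{\mathbf a}(x_i)$ over $\mathbf a$ is $0$ or $1$, so it equals its square. By Parseval's identity and (14), every function $F$ on the cube satisfies
$$\operatorname{Var}\Big(\frac1{m_0}\sum_{\mathbf a}F(\zeta^{\mathbf a})\Big)\le\frac{1+o(1)}{m_0}\sum_{|S|>2s}\hat F(S)^2.\tag{15}$$

**Upper bound: the codebook.** From a sign vector, form a $d\times r$ matrix $B$ whose entries are sums of disjoint groups of $R$ signs, divided by $\sqrt R$. By the central limit theorem, such an entry can be coupled to a standard normal variable with mean squared difference $\epsilon_R\to0$. Applying the coupling independently to each entry produces a standard Gaussian matrix $Z$.

Do this for each $\zeta^{\mathbf a}$, with fresh auxiliary randomness, to obtain $Z^{\mathbf a}$. Let $\nu$ give weight $w_i/m_0$ to the point $Z^{\mathbf a}y_i/|Z^{\mathbf a}y_i|$. Then $\nu$ has at most $rm_0$ atoms, and $\mathbb E\nu=\sigma$.

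For a bounded function $\psi$ on the sphere, put $\Psi(Z)=\sum_iw_i\psi(Zy_i/|Zy_i|)$. Let $F(\zeta)$ be the conditional mean of $\Psi(Z)$ when $Z$ is generated from $\zeta$. The conditional variance formula and (15) give
$$\begin{aligned}\operatorname{Var}\nu(\psi)&\le\frac{1+o(1)}{m_0}\Big(\mathbb E(\Psi-F)^2+\sum_{|S|>2s}\hat F(S)^2\Big)\\&=\frac{1+o(1)}{m_0}\min_{\deg P\le2s}\mathbb E\big(\Psi(Z)-P(\zeta)\big)^2.\end{aligned}\tag{16}$$
Taking $P=0$ and using Jensen's inequality shows that Lemma 3.4(b) applies with $\upsilon=2/m_0$ for large $d$.

Now let $\psi$ be the indicator of $\{u:\sqrt d\langle u,v\rangle>\gamma_d\}$. Since $|Zy_i|/\sqrt d\to1$ in probability, $\Psi(Z)-\Psi_0(Z^\top v)\to0$ in $L^2$, uniformly in $v$, where
$$\Psi_0(z)=\sum_iw_i\mathbf 1\{\langle z,y_i\rangle>\gamma\}.$$
Let $P^\circ$ be the part of the Hermite expansion of $\Psi_0$ of degree at most $2s$. Then
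$$\|\Psi_0-P^\circ\|^2=\varphi(\gamma)^2E,\qquad E:=\sum_{i,i'}w_iw_{i'}\sum_{j>2s}\alpha_j\langle y_i,y_{i'}\rangle^j.$$

Take $P(\zeta)=P^\circ(B^\top v)$ in (16). The entries of $Z-B$ are independent and centered, so $\mathbb E|Z^\top v-B^\top v|^2=r\epsilon_R$. All moments of both vectors are bounded uniformly in $d$, $R$ and $v$. Therefore $\mathbb E(P^\circ(Z^\top v)-P^\circ(B^\top v))^2\to0$ as $R\to\infty$, uniformly in $d$ and $v$. We conclude that
$$\limsup_{d\to\infty}m_0\,\mathbb E\|g_\nu\|^2\le\varphi(\gamma)^2E+o_R(1).$$

Apply Lemma 3.4 with $K=\lfloor M/(rm_0)\rfloor\to\infty$. This gives $\limsup M\Delta\le rE+o_R(1)$. Let $R\to\infty$ and take the infimum over configurations. ∎

## H Proof of Proposition 3.9

**Part (a).** The quantity $r\sum_{i,i'}w_iw_{i'}\langle y_i,y_{i'}\rangle^j=r|\sum_iw_iy_i^{\otimes j}|^2$ is nonnegative for all $j$. For even $j$ it is at least $r\sum_iw_i^2\ge1$. Apply this to $j=2s+1$ and $j=2s+2$.

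We will also use the following consequence. Suppose that deleting some terms from $\sum_{j>2s}\alpha_j\rho^j$ leaves a function $T^*$ that is nonnegative on $[-1,1]$. Keeping only the diagonal in (6) then gives
$$\tau_s\ge T^*(1).\tag{17}$$

**Part (b).** The two displayed expressions agree by Parseval's identity.

Let $q$ be a large power of $2$. For each $x\in\mathbb F_q^*$, choose a bijection $\iota_x$ from $\mathbb F_q$ to the signed standard basis vectors of $\mathbb R^{q/2}$, such that $\iota_x(z+x^{2s+1})=-\iota_x(z)$. To each polynomial $P$ over $\mathbb F_q$ of degree at most $2s$, assign the unit vector
$$y_P=(q-1)^{-1/2}\big(\iota_x(P(x))\big)_{x\in\mathbb F_q^*}.$$
Give these $r=q^{2s+1}$ vectors equal weights. For $s=0$ they form a regular simplex.

For a random $P$, any $2s+1$ blocks of $y_P$ are independent and symmetric. So $\sum_Py_P^{\otimes(2s+1)}=0$, and the term $j=2s+1$ in (6) vanishes. For $P\ne P'$, block $x$ contributes to $\langle y_P,y_{P'}\rangle$ only if $(P-P')(x)\in\{0,x^{2s+1}\}$. Hence $|\langle y_P,y_{P'}\rangle|\le(4s+1)/(q-1)$. The off-diagonal terms with $j\ge2s+2$ therefore contribute $O(1/q)$. Letting $q\to\infty$ proves the upper bound.

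For equality, let $T(\rho)=\sum_{j\ge1}\alpha_j\rho^j$. Mehler's formula gives
$$T'(\rho)=e^{\gamma^2}(1-\rho^2)^{-1/2}e^{-z},\qquad z=\frac{\gamma^2}{1+\rho}.$$
For $\rho\in(-1,0]$ we have $z\ge\gamma^2$. If $\gamma\ge1$, repeated differentiation gives
$$T^{(2s+2)}(\rho)=T'(\rho)(1+\rho)^{-2s-1}\big(z^{2s+1}+O_s(z^{2s})\big),$$
with a constant independent of $\gamma$. This is positive for large $\gamma$. By Taylor's theorem, $\sum_{j\ge2s+2}\alpha_j\rho^j$ is then nonnegative on $[-1,1]$, and (17) applies.

**Part (c).** Letting $d\to\infty$ in Lemma 3.5 gives
$$\alpha_j=\frac{j^{-3/2}}{2\pi\varphi(\gamma)}\big(1-(-1)^j\cos(2\gamma\sqrt j)+O(j^{-1/2})\big).$$
By comparison with an integral, the sum of $\alpha_j$ over $j>J$ of either parity is $(1+o(1))/(2\pi\varphi(\gamma)\sqrt J)$. Part (b) now gives the upper bound.

Fix $\eta>0$ and let $J=2\lceil(1+\eta)s\rceil$. For $x\in[0,1]$, summation by parts gives
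$$\Big|\sum_{j>J}\alpha_j(-x)^j\Big|\le o(s^{-1/2})\,x^J,\qquad\text{while}\qquad\sum_{\substack{2s<j\le J\\j\text{ even}}}\alpha_jx^j\ge c_\eta s^{-1/2}x^J.$$
So for large $s$, deleting the odd terms with $j\le J$ leaves a nonnegative function. By (17), $\tau_s\ge\sum_{j>J}\alpha_j$. Let $s\to\infty$ and then $\eta\to0$. ∎

## I Proof of Theorem 3.10

Constants in this appendix depend on $d$ and $\varepsilon$.

**Upper bound.** The sphere can be partitioned into $M$ cells of equal measure and diameter at most $CM^{-1/(d-1)}$ [12]. Choose one uniform point in each cell, independently, and give the points equal weights.

At most $CM^{1-1/(d-1)}$ cells are split by any given cap. In the notation of (11), this gives $\mathbb EG(x)^4\le C\varsigma^4$, where $\varsigma^2=M^{-1-1/(d-1)}$. Also $y(x)\ge c|x-\gamma_d|$ for $|x|\le\sqrt d$. Thus
$$\mathbb E\mathcal L(\mu)\le C\int_0^\infty\min(\varsigma,\varsigma^4/x^3)\,dx\le C\varsigma^2,$$
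and Lemma 3.4(a) applies.

**Lower bound for every $\varepsilon$.** Take any channel with its posterior directions. Lemma 3.5 reads
$$a_\ell=c_1\ell^{-2}\big(1-\cos(2\ell\theta+\phi)+O(1/\ell)\big),\qquad\phi=(d-2)(\theta-\pi/2).\tag{18}$$
For complex $|z|<1$, the Poisson kernel expansion gives
$$\Sigma(z):=\sum_{\ell\ge0}N_\ell S_\ell z^\ell=\iint\frac{1-z^2}{(1-2z\langle u,u'\rangle+z^2)^{d/2}}\,d\mu\,d\mu.$$
Let $z=e^{-1/K}$ with $K\ge1$. The integrand is positive, so the diagonal terms give
$$\Sigma(z)\ge K^{d-1}/M.\tag{19}$$

Now replace $z$ by $ze^{2i\theta}$, and write $\langle u,u'\rangle=\cos\alpha$. The quadratic in the denominator is the product of the two numbers $1-ze^{i(2\theta\pm\alpha)}$. Both have modulus at least $c/K$. Since $4\theta\notin2\pi\mathbb Z$, one of them has modulus at least $c$. Hence $|\Sigma(ze^{2i\theta})|\le CK^{d/2}$, and (18) gives
$$\sum_{\ell\ge1}N_\ell z^\ell\ell^2a_\ell S_\ell\ge\frac{c_1}2\Sigma(z)-CK^{d/2}.$$
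For $K=C'M^{2/(d-2)}$ with $C'$ large, the right side is at least $cK^{d-1}/M$.

Lemma 3.3(a) gives $D_J(\mu)\le CJ\mathcal L$ for all $J$, and $N_\ell\le C\ell^{d-2}$. Summing over dyadic ranges of $\ell$, the left side is at most $C\mathcal LK^{d+1}$. Therefore $\mathcal L\ge c/(MK^2)$, and (5) gives the claim.

**Sharp lower bound.** Let $\theta=\pi k/q$ with $q$ odd. Then
$$2\ell\theta+\phi=\frac\pi{2q}\big(4k\ell+(2k-q)(d-2)\big).$$
If $d\not\equiv2\pmod4$, the integer in parentheses is never divisible by $4$. By (18), there is $\ell_0$ such that $a_\ell\ge c\ell^{-2}$ for $\ell\ge\ell_0$. Put
$$\mathcal E=\sup_{J\ge\ell_0}\sum_{J\le\ell<2J}\ell^{-2}S_\ell<\infty.$$
By (19), $K^{d-1}/M\le C+C\mathcal EK^d$. Taking $K=C'M^{1/(d-1)}$ gives $\mathcal E\ge cM^{-1-1/(d-1)}$. It remains to prove that $\mathcal E\le C\mathcal L$.

Multiply geodesic distances by $\sqrt d$, so that each $X_m$ is a $1$-Lipschitz function on the sphere. Let $A_\lambda$ be the self-adjoint operator that averages over balls of radius $\lambda$. Put
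$$B_\lambda=A_\lambda-A_\lambda^2,\qquad W_\lambda=\sum_mw_m\mathbf 1\{|X_m-\gamma_d|\le\lambda\}.$$
Fix a small $\lambda_0$. For $0<\eta\le\lambda\le\lambda_0$, the slab $\{|X_m-\gamma_d|\le\eta\}$ fills at most a fraction $C\eta/\lambda$ of a ball of radius $\lambda$. It meets the ball only if $|X_m-\gamma_d|\le2\lambda$ at the center. Thus
$$A_\lambda W_\eta\le C(\eta/\lambda)W_{2\lambda}.\tag{20}$$

*Step 1: local oscillation.* Let $\Lambda=\sum_mw_m|X_m-\gamma_d|\,|\mathbf 1\{X_m>\gamma_d\}-f_m|$, so that $\mathbb E\Lambda=\mathcal L$. By (3),
$$|g_\mu+p_d-p|\le W_\eta+\Lambda/\eta.$$
For every constant $a$, we have $|B_\lambda g_\mu|\le CA_{2\lambda}|g_\mu-a|$. At a point $v$, use this first with $a=g_\mu(v)$ and then with $a=p-p_d$. For $\eta\le\lambda\le\lambda_0/2$, we obtain
$$|B_\lambda g_\mu|\le C_1W_{4\lambda},\qquad|B_\lambda g_\mu|\le C_1\frac\eta\lambda W_{4\lambda}+\frac{C_1}\eta A_{2\lambda}\Lambda.$$
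Where $B_\lambda g_\mu\ne0$, choose $\eta=\lambda|B_\lambda g_\mu|/(2C_1W_{4\lambda})$. This gives $|B_\lambda g_\mu|^2\le C(W_{4\lambda}/\lambda)A_{2\lambda}\Lambda$. Hence, for every $\Gamma>0$,
$$\|B_\lambda g_\mu\|^2\le C\Gamma\mathcal L+C\,\mathbb E\big[W_{4\lambda}^2\mathbf 1\{W_{4\lambda}>\Gamma\lambda\}\big].\tag{21}$$

*Step 2: points near many cap boundaries.* Let $\chi\ge\mathbf 1_{[-1,1]}$ be smooth and supported in $[-2,2]$. Then $W_\lambda\le\widetilde W:=\sum_mw_m\chi((X_m-\gamma_d)/\lambda)$.

For $\lambda\le\lambda_0$, the coefficient of $Y_\ell$ in $\chi((x-\gamma_d)/\lambda)$ is $O(\lambda)$, by the last claim of Lemma 3.5. Moving the Laplacian onto $\chi$ shows that it is also $O(\lambda(\ell\lambda)^{-2})$. So the part of $\widetilde W$ of degree below $\ell_0$ is $O(\lambda)$ pointwise. The rest has squared norm at most
$$C\sum_{\ell\ge\ell_0}\min\big((\ell\lambda)^2,(\ell\lambda)^{-2}\big)\,\ell^{-2}S_\ell\le C\mathcal E.$$
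Therefore, for a large constant $C_2\ge1/\lambda_0$,
$$\mathbb E\big[W_\lambda^2\mathbf 1\{W_\lambda>C_2\lambda\}\big]\le C\mathcal E.\tag{22}$$

*Step 3: comparison with a coarser scale.* Let $H\ge4$, $\lambda'=H\lambda$ and $\Gamma=2C_2H$. Since $W_{4\lambda}\le1$, the event in (21) is empty unless $2\lambda'\le\lambda_0$, so we assume this. If $v'$ is within distance $\lambda'$ of $v$, then $W_{4\lambda}(v)\le W_{2\lambda'}(v')$. Thus
$$W_{4\lambda}\mathbf 1\{W_{4\lambda}>\Gamma\lambda\}\le A_{\lambda'}\big[W_{2\lambda'}\mathbf 1\{W_{2\lambda'}>2C_2\lambda'\}\big].$$
Multiply by $W_{4\lambda}$, integrate, and move $A_{\lambda'}$ onto that factor. By (20) and (22), the expectation in (21) is at most $C\mathcal E/H$. Hence
$$\|B_\lambda g_\mu\|^2\le CH\mathcal L+C\mathcal E/H\qquad(\lambda\le\lambda_0/2).\tag{23}$$

*Step 4: absorption.* The eigenvalue of $A_\lambda$ in degree $\ell$ is the average of $P_\ell(\cos\alpha)$ over a ball, where $\alpha$ is the angle to its center. Since $P_\ell'(1)\asymp\ell^2$ and $|P_\ell''|\le C\ell^4$, we have $1-P_\ell(\cos\alpha)\asymp\ell^2\alpha^2$ whenever $\ell\alpha$ is small enough.

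Take $\lambda=c_2/J$ with $c_2$ a small constant. Then the eigenvalues of $B_\lambda$ in degrees $J\le\ell<2J$ are at least $c$. Combining this with $a_\ell\ge c\ell^{-2}$ and (23), and taking the supremum over $J\ge\ell_0$, gives
$$\mathcal E\le CH\mathcal L+C\mathcal E/H.$$
A large constant $H$ yields $\mathcal E\le C\mathcal L$, and (5) completes the proof. ∎
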